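# Online Network Flow Deadline Scheduling: A Square-Root Law for Routes of Bounded Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flows with sizes and deadlines arrive over time in a network with fixed routes, and a controller sets their rates so as to satisfy as many deadlines as possible. On one link, a randomized online algorithm is known to come within a constant factor of the offline optimum. We determine what replaces this constant in a network with short routes, assuming no slack in the deadlines and no extra capacity. We first prove that on a single switch with $m$ equal links, every randomized online algorithm has competitive ratio $\Omega(\sqrt m)$. We then give a randomized algorithm that is $O(H^4\sqrt{\kappa m})$-competitive against an oblivious adversary on every network with $m$ links and routes of at most $H$ links. Here $\kappa$ is the smaller of the number of distinct capacities and $\lceil\log_2 m\rceil+2$. For each fixed $H\ge2$, the optimal worst-case ratio is therefore $\Theta(\sqrt m)$ when the number of link speeds is bounded, and it is determined within a factor $O(\sqrt{\log m})$ for arbitrary capacities.**

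## I. Introduction

A data center transfer is often useful only if it completes on time. When the network is overloaded, its controller must choose which transfers to abandon without knowing which ones will come next. This article asks how many deadlines that ignorance must cost.

Gushchin, Tseng and Tang [1] formulated the problem of maximizing the number of satisfied deadlines by rate control on fixed routes. They proved that the offline problem has no constant-factor approximation unless P=NP. They also proposed an online algorithm, OLPA, and evaluated it by simulation. What an online controller can guarantee was left undetermined.

The case of one link is preemptive throughput maximization on one machine. No deterministic algorithm has a bounded competitive ratio there [2], while Kalyanasundaram and Pruhs [3] achieve a constant ratio with randomization. Moseley, Pruhs, Stein and Zhou [4] obtain a constant ratio on two or more identical machines. These are the results closest to ours; see [5] for a recent account of the single-machine models. Other work assumes that deadlines have slack [6], [7]. Results for networks concern requests that are small relative to the capacities [8], permanent calls on a line [9], or response times [10]. To our knowledge, no matching bounds were known for the online problem of [1], even on one switch.

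A network differs from a set of machines because a flow needs several links at once. Accepting one flow can destroy several others, and a sequence of flows through one busy link can disrupt all the remaining links. We show that this effect is unavoidable and determine its size. On networks with $m$ links, routes of at most $H$ links and a bounded number of link speeds, the optimal randomized ratio is constant for $H=1$ and $\Theta(\sqrt m)$ for every fixed $H\ge 2$. Arbitrary capacities cost at most a further factor $O(\sqrt{\log m})$. The lower bound holds regardless of running time. The upper bound allows arbitrary sizes and deadlines, and it does not depend on the number of flows or the time horizon.

Our algorithm builds on several earlier ideas. Treating flows of small and large laxity separately goes back to [3]. We represent a flow of small laxity by an interval of time scales, and a similar device appears in the offline work [11]. Our cells adapt the window partition of Cabello and Pérez-Lantero [12] for interval selection; see also [13]. Our rule for assigning responsibility for a flow is a mirror image of the Robin Hood load balancing rule [14], which favors the machine that became heavily loaded most recently. We also use random classification, as in [15].

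Section II defines the model. Section III proves the lower bound and reduces rate control to a combinatorial selection problem. Section IV gives the algorithm and the main theorem. Section V derives consequences for data center networks, and Section VI concludes.

## II. Problem Formulation

Subsection II-A recalls the model of [1], and subsection II-B defines the performance measure.

### A. Problem Setup

The network is a directed graph with $m$ links, where link $e$ has capacity $c(e)>0$. Every source-destination pair has a fixed route of at most $H$ links. Logarithms are binary, and

$$\kappa:=\min\{\text{number of distinct capacities},\ \lceil\log m\rceil+2\}.$$

Flow $f_i$ has a route, an arrival time $r_i$, a size $s_i>0$ and a deadline $d_i$. Its **lifespan** is $W_i=[r_i,d_i)$. A rate control assigns rates $x_i(t)\ge0$, vanishing outside $W_i$, whose sum on each link $e$ never exceeds $c(e)$. The flow is **satisfied** if $\int x_i(t)\,dt\ge s_i$.

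Let $c_i$ be the least capacity on the route of $f_i$, and fix a link attaining it as the **bottleneck** of $f_i$. Put

$$p_i=s_i/c_i,\qquad w_i=d_i-r_i,\qquad \ell_i=w_i-p_i .$$

We call $\ell_i$ the **laxity**. Flows of negative laxity cannot be satisfied and are ignored.

### B. Competitive Ratio

An online algorithm knows the network and learns each flow at its arrival. Let ALG be the number of flows it satisfies, and OPT the offline maximum. A randomized algorithm is **$\alpha$-competitive** if

$$\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/\alpha-\alpha_0$$

for every finite input fixed in advance. Our lower bound allows $\alpha_0$ to depend on the network. Our upper bounds have $\alpha_0=0$.

An **$N$-port switch** has $N$ input links and $N$ output links of unit capacity, all meeting at one node. A route consists of one input and one output.

**Example 1** (one busy link disrupts a switch). *Let all laxities be zero. For $k=1,\dots,N-1$, a flow from input $k$ to output $k$ arrives at time $0$ with deadline $3N$. A flow from input $k$ to output $N$ arrives at time $k$ with deadline $2N-k$. A controller that always favors the earlier deadline satisfies only the last flow, although $N-1$ flows can be satisfied.*

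## III. Analysis

Subsection III-A shows that every controller suffers a polynomial loss. Subsection III-B replaces shared links by exclusive resources. Subsection III-C then replaces OPT by an independent set.

### A. Lower Bound

**Proposition 1.** *Let all capacities be equal. Let $S_1$ be a set of sources and $S_2$ a set of destinations, such that routes from the same source share their first link and routes to the same destination share their last link. Suppose that the routes of two independent uniform pairs in $S_1\times S_2$ share a link with probability at most $\beta$. Then every randomized online algorithm has competitive ratio at least $1/(32\sqrt\beta)$, even if all laxities are zero. On an $N$-port switch, the ratio is at least $\sqrt N/46$.*

*Proof:* Scale the capacities to one and put $v=\lfloor 1/(2\sqrt\beta)\rfloor$. The claim is trivial if $v<2$. Otherwise, it suffices to give a random input that forces ratio $v/8$ on every deterministic algorithm. All flows will have zero laxity, so a satisfied flow has rate one almost everywhere in its lifespan.

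*The input.* The input consists of rounds. Each round is given a time interval, called its arena. Cut the second half of the arena into intervals $J_v,\dots,J_1,J_0$, listed from left to right. Fix an increasing infinite sequence of step times in the first half. Draw independent uniform destinations $z_1,\dots,z_v$.

At step $t$, draw a uniform source. For each $k=1,\dots,v$, release a flow $(t,k)$ from this source to $z_k$, with deadline at the midpoint of $J_k$. Then draw an independent signal $\sigma_t\in\{1,\dots,v+1\}$ with

$$\Pr[\sigma_t\ge k]=v^{1-k}.$$

- If $\sigma_t=k\le v$, replace each $J_l$ with $l>k$ by its left half. Cut the right half of $J_k$ into $k+1$ equal parts, which become the new $J_k,\dots,J_0$. Redraw $z_k$ uniformly.
- If $\sigma_t=v+1$, the round ends, and $J_0$ becomes the next arena.

The number $T$ of steps in a round has mean $v^v$.

*Three kinds of flows.* Call $(t,k)$ a **record** if $\sigma_t=k$ and the first later signal exceeding $k$ is $v+1$. Call it **spare** if $\sigma_u<k$ for all $t\le u<T$. Call it **late** otherwise.

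After the step of a record, the intervals $J_k,\dots,J_0$ lie to the right of its deadline. Signals at most $k$ preserve this property. Thus every record expires before the next round starts.

Now let $(t,k)$ be late. Suppose first that $\sigma_u>k$ for some $t\le u<T$, and take the first such $u$. Between steps $t$ and $u$, the interval $J_{\sigma_u}$ only shrinks, so it lies to the left of the deadline. If there is no such $u$, then $\sigma_t<k$ and there is a first $u>t$ with $\sigma_u=k$. In this case $J_k$ lies to the left of the deadline from step $t$ until step $u$.

In both cases, step $u$ moves $J_0$ to the left of the deadline. The right end of $J_0$ never increases. Hence the late flows of all rounds are alive throughout the final $J_0$ of the last round, and at most $|S_1|$ of them can be satisfied in total.

*The online algorithm.* Within a round, all spare flows with index $k$ have the same destination and are alive at the midpoint of the arena. At most $v$ spare flows per round are therefore satisfied.

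The flows of step $t$ share their first link. At most one of them has full rate until the next step time, and its identity is independent of $\sigma_t,\sigma_{t+1},\dots$. Given the input up to step $t$, the probability that $(t,k)$ is a record is

$$(v-1)v^{-k}\cdot v^{k-v}=(v-1)v^{-v},$$

which does not depend on $k$. The algorithm therefore satisfies at most $(v-1)v^{-v}\,\mathbb E[T]=v-1$ records per round in expectation.

*The offline optimum.* Let $\xi_k$ count the records with index $k$ in a round, and let $\xi=\sum_k\xi_k$. The same calculation gives $\mathbb E[\xi_k]=v-1$. Given that $(t,k)$ is a record, the number of later records with index $k$ is geometric with mean $\Pr[\sigma=k]/\Pr[\sigma>k]=v-1$. Hence

$$\mathbb E[\xi_k^2]=(v-1)+2(v-1)^2\le2v^2,\qquad \mathbb E[\xi^2]\le 2v^4 .$$

Given the signals, different records use different draws of sources and destinations. Their routes are thus independent and uniform. The expected number of pairs of records sharing a link is at most $\beta v^4\le v^2/4$. Deleting one record from each such pair leaves link-disjoint flows, whose expected number is at least $v(v-1)-v^2/4\ge v^2/4$.

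Over $n$ rounds, $\mathbb E[\mathrm{OPT}]\ge nv^2/4$ and $\mathbb E[\mathrm{ALG}]\le2nv+|S_1|$. Letting $n$ grow gives the ratio $v/8$. For a switch, take $\beta=2/N$. ■

### B. From Links to Resources

The following random procedure discards some flows and gives each remaining flow a set of exclusive resources. It handles each flow at its arrival.

Let $L=\lceil\log m\rceil+2$. The **level** of link $e$ is $k(e)=\lfloor\log c(e)\rfloor$. The level of $f_i$ is $k_i=\lfloor\log c_i\rfloor$. Let $m_\rho$ be the number of links whose level is congruent to $\rho$ modulo $L$. Fix $\rho$ with $m_\rho>0$, and put $M=Hm_\rho$. The **resources** are $1,\dots,M$.

Mark each integer congruent to $\rho$ independently with probability $1/H$. A flow $f_i$ is **retained** if $k_i$ is marked and, for each link $e$ on its route, no marked integer greater than $k_i$ belongs to $\{k(e)-1,k(e)\}$.

Let $k^*(e)$ be the largest integer that is congruent to $\rho$ and at most $k(e)$. Give link $e$

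$$n_e=\max\{1,\,2^{k(e)-k^*(e)-2}\}$$

lanes, and label each lane with an independent uniform resource. A retained flow $f_i$ picks an independent uniform lane on every link $e$ of its route with $k^*(e)=k_i$. Its resource set $R_i$ consists of the labels of these lanes. The flow always picks the only lane of its bottleneck, so $1\le|R_i|\le H$.

**Proposition 2.** *(a) Every flow with $k_i\equiv\rho\pmod L$ is retained with probability at least $1/(3H)$.*

*(b) Retained flows with pairwise disjoint resource sets can be sent simultaneously at their rates $c_i$.*

*(c) Fix the marks, and put $\pi_{ij}=\Pr[R_i\cap R_j\ne\varnothing]$ for retained flows. For every feasible rate control, retained flow $f_j$ and time $t$,*

$$\sum_{i\ne j}\pi_{ij}\,\frac{x_i(t)}{c_i}\le 9H. \tag{1}$$

*Proof:* (a) One integer must be marked and at most $H-1$ others must be unmarked. This has probability at least $\frac1H(1-\frac1H)^{H-1}\ge\frac1{3H}$.

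(b) The flows have distinct bottlenecks, so there are at most $m$ of them. Fix a link $e$ and put $k=k^*(e)$. Each of the flows through $e$ has level $k$ or level at most $k-L$. Those of the second kind have total rate at most $m2^{k-L+1}\le c(e)/2$. Those of level $k$ occupy distinct lanes.

If $k(e)\ge k+2$, the flows of level $k$ have total rate at most $n_e2^{k+1}\le c(e)/2$. Otherwise there is at most one of them. If there is one, then $k$ is marked, so no retained flow of lower level uses $e$.

(c) We have $\pi_{ij}\le H^2/M+\sum_e 1/n_e$, where the sum is over the links on which both flows pick lanes. Grouping flows by bottleneck gives

$$\sum_i x_i(t)/c_i\le m_\rho. \tag{2}$$

Thus the terms $H^2/M$ contribute at most $H$ to (1). The flows that pick lanes on $e$ satisfy $\sum_i x_i(t)/c_i\le c(e)/2^{k^*(e)}\le 8n_e$. Each link of $f_j$ therefore contributes at most $8$. ■

Until subsection IV-D, all flows are retained flows, and "sent" means sent at rate $c_i$.

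### C. Independent Sets as a Benchmark

Fix $K\ge2$. A flow is **tight** if $\ell_i<w_i/K$, and **loose** otherwise.

For a tight flow, put $b_i=\ell_i/K$. Its **span** is the open interval $(b_i,w_i)$, and its **rectangle** is $W_i\times(b_i,w_i)$. Two tight flows **conflict** if they share a resource and their rectangles intersect. When two spans are disjoint, one lifespan fits at least $K$ times into the laxity of the other flow.

A loose flow has **class** $\lfloor\log p_i\rfloor$ and receives a **slot**. If $w_i<2p_i$, the slot is $W_i$. Otherwise it is chosen independently and uniformly among $\lfloor w_i/(2p_i)\rfloor$ consecutive half-open intervals of length $2p_i$ in $W_i$. In both cases there are at least $w_i/(4p_i)$ options. Two loose flows **conflict** if they share a resource, have the same class, and have intersecting slots.

A set of flows of one kind is **independent** if no two of them conflict.

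**Proposition 3.** *Fix the marks. Let $F$ be a set of flows, all tight or all loose, that some feasible rate control satisfies. The expected size of a largest independent subset of $F$ is $\Omega(|F|/H)$.*

*Proof:* Put $y_i=x_i/c_i\le 1$ for this control. Fix $f_j\in F$. We bound the expected number of other flows $f_i\in F$ that have $w_i\ge w_j$ and conflict with $f_j$ in the tight case, and that have $w_i\le w_j$ and conflict with it in the loose case.

In the tight case, intersecting rectangles imply $\ell_i<Kw_j$. Put $\lambda=w_j$ if $w_i\le Kw_j$, and $\lambda=Kw_j$ otherwise. In both cases $\ell_i\le\lambda\le w_i$. The interval $J=[r_j-2\lambda,d_j+2\lambda]$ has length at most $5\lambda$, and

$$\int_J y_i\ \ge\ |W_i\cap J|-\ell_i\ \ge\ \min\{w_i,2\lambda\}-\ell_i\ \ge\ \lambda/2 .$$

Integrating (1) over $J$ gives $\sum_i\pi_{ij}\le90H$ for each of the two values of $\lambda$.

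In the loose case, the lifespans of the flows that can conflict with $f_j$ lie in one interval of length $3w_j$. Each such flow has $\int y_i\ge p_j/2$. By (1), $\sum_i\pi_{ij}\le54Hw_j/p_j$. The slot of $f_i$ is shorter than $4p_j$, so it meets at most three options of $f_j$. The two slots therefore intersect with probability at most $12p_j/w_j$, independently of the resources. The expected number of conflicts is at most $648H$.

In either case, the conflict graph on $F$ has at most $648H|F|$ edges in expectation. By Turán's theorem, a graph with $n$ vertices and $g$ edges has an independent set of size at least $n^2/(n+2g)$. This expression is convex in $g$, so Jensen's inequality completes the proof. ■

## IV. Algorithmic Solutions

In subsections IV-A to IV-C, the resource sets and slots are fixed, and we compete with an arbitrary independent set. Loose flows need only a greedy rule. For tight flows, a deterministic procedure maintains a collection of candidates, and the controller sends a random part of that collection. Subsection IV-D combines these algorithms.

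### A. Loose Flows

Let $L'=\lceil\log(32HK)\rceil$. Choose a uniform residue modulo $L'$, and keep only the classes with that residue. Accept a flow at the start of its slot unless it conflicts with a flow already accepted. Send it throughout its slot, except during the slots of accepted flows of smaller class that share a resource with it. Proposition 2(b) shows that this is feasible.

**Proposition 4.** *For every independent set $I$ of loose flows, this algorithm satisfies at least $|I|/(10HL')$ flows in expectation.*

*Proof:* Slots of class $g$ have lengths in $[2^g,2^{g+2})$. An accepted flow therefore equals or conflicts with at most $5H$ members of $I$. Hence at least $|I|/(5HL')$ flows are accepted in expectation.

A flow of class $g'$ can pause within its slot for time $\min\{\ell_i,p_i\}\ge2^{g'}/K$. Measure its pauses as fractions of this allowance. An accepted flow of class $g$ interrupts at most $2H$ accepted flows of each larger class. The fractions that it uses up sum to at most

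$$\sum_{n\ge1}2H\,\frac{2^{g+2}K}{2^{g+nL'}}\le 16HK\,2^{-L'}\le\frac12 .$$

Thus at most half of the accepted flows exceed their allowance. ■

### B. Tight Flows: Maintaining Candidates

Put $K=1024M$ and $D=\lceil\sqrt{24HM}\,\rceil$.

The algorithm maintains **global cuts**, which divide $(0,\infty)$ into open intervals called **bands**. Each resource also has its own **local cuts**. Together with the global cuts, these divide $(0,\infty)$ into the **cells** of that resource. The lower and upper ends of a cell or band are its **floor** and **ceiling**. Initially there are no cuts.

A cell holds at most three flows, whose spans lie inside it. It is **occupied** if it holds any. To **clear** a cell is to drop its flows permanently and to delete its ceiling if that ceiling is a local cut. An occupied cell keeps its identity when only its floor moves.

A resource is **heavy** in a band if at least $D$ flows held in the band use it. Each band has a queue of its heavy resources. After every line of Algorithm 1, resources that are no longer heavy leave the queue, and newly heavy resources join its end. Simultaneous events are processed one at a time, deadlines first.

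---

**Algorithm 1: Candidates among tight flows**

*When $f_j$ arrives:*

1. If its span contains a global cut, reject it. Otherwise the span lies in a band. The **owner** of $f_j$ is the first resource in that band's queue that belongs to $R_j$, or $\min R_j$ if there is none.
2. If the span contains a local cut of the owner, reject $f_j$. Otherwise the span lies in a cell $C$ of the owner.
3. If the span meets the span of every flow in $C$, add $f_j$ to $C$. Keep one flow with the smallest $d_i$, one with the largest $b_i$ and one with the smallest $w_i$. Drop the rest.
4. Otherwise, choose $f_i$ in $C$ with a disjoint span, and drop the other flows of $C$. Make $\min\{w_i,w_j\}$ a local cut of the owner. Put $f_i$ and $f_j$ in the two new cells.

*When a held flow reaches its deadline:*

5. Declare it **finished** and clear its cell.

*After either event:*

6. **Split.** If a band has $8M$ occupied cells, let $\theta$ be the $4M$-th smallest of their ceilings. Clear those with floor $<\theta\le$ ceiling. Make $\theta$ a global cut. Both new bands inherit the queue.
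7. **Merge.** If a band other than the topmost has only $M$ occupied cells, clear them all and delete its ceiling. The band above absorbs its range and keeps its own identity and queue.

---

Two invariants will be used. First, every local cut is the ceiling of an occupied cell. Second, every band has at most $8M$ occupied cells, and every band except the topmost has at least $M$.

The first invariant follows directly from the rules. For the second, note that lines 1–5 change the number of occupied cells by at most one. A split clears at most one cell per resource, so each new band starts with between $3M$ and $4M$ occupied cells.

Let $Y$ be the number of finished flows.

**Proposition 5.** *Every independent set $I$ of tight flows satisfies $|I|\le24Y$.*

*Proof:* Let $X$ count the arrivals that increase the number of occupied cells in line 3 or 4. Let $Z$ count the occupied cells cleared by splits and merges. Eventually no flow is held, so $X=Y+Z$.

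A band that splits has received at least $4M$ of the arrivals counted by $X$. A band that is absorbed has seen at least $2M$ flows finish. Each of these operations clears at most $M$ cells. Thus $Z\le X/4+Y/2$, which gives $X\le2Y$.

We divide the lives of occupied cells into **epochs**. An epoch starts when an empty cell receives a flow, in both new cells after line 4, and in every surviving occupied cell of a band that splits. It ends when the cell is cleared or divided, or when its band splits. There are at most $X/(4M)$ splits, so the number of epochs is at most

$$2X+8M\cdot\frac{X}{4M}\le 8Y.$$

During an epoch, the ceilings of the cell and of its band stay fixed.

The **members** of an epoch are the flows held at its start and those later added to the cell by line 3. Among the members so far, the cell always holds ones with the smallest $d_i$, the largest $b_i$ and the smallest $w_i$. A new member $f_j$ therefore satisfies

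$$r_j<\min d_i,\qquad b_j<\min w_i,\qquad w_j>\max b_i .$$

An epoch starts with one flow or with members of an earlier epoch. By induction, the rectangles of its members intersect pairwise. The members also share their owner, so at most one of them belongs to $I$. Every flow that is not rejected is a member of some epoch. Hence at most $8Y$ flows of $I$ are not rejected.

Now consider an epoch that starts at time $t_0$, and let $\theta$ be finite and at least the ceiling of its cell. A flow held at the start has deadline at most $t_0+\theta$. All arrivals during the epoch therefore occur in $[t_0,t_0+\theta)$. If the span of such an arrival contains $\theta$, then its rectangle contains the point $(t_0+\theta,\theta)$. The flows of $I$ with this property must have disjoint resource sets.

A flow rejected in line 2 has a span containing a local cut of its owner. Charge it to the current epoch of the cell directly below that cut. By the previous paragraph, each epoch is charged by at most one flow of $I$.

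A flow rejected in line 1 has a span containing a global cut. The band directly below that cut has at least $M$ occupied cells. Charge $1/M$ to each of $M$ current epochs in this band. At most $M$ flows have disjoint resource sets, so each epoch receives total charge at most one from $I$.

Each kind of rejection thus accounts for at most $8Y$ flows of $I$. ■

The choice of owners played no part in this proof. Its purpose is to limit interference.

**Proposition 6.** *In any band, the held flows that use a given resource have at most $2D$ distinct owners.*

*Proof:* A band holds at most $24M$ flows, so its queue has at most $24HM/D\le D$ entries. The claim is immediate for a resource that is not heavy.

For a heavy resource $z$, consider the last moment at which it joined the queue, following the band back through splits if necessary. At that moment, exactly $D$ held flows used $z$. Since then, $z$ has remained in the queue, and nothing has been inserted ahead of it. Every later flow that uses $z$ has therefore received an owner that was in the queue at that moment. There are at most $D$ such owners. Merges bring no flows into a band, so the total is at most $2D$. ■

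### C. Tight Flows: Rate Control

The controller runs Algorithm 1 and makes the following choices, which do not affect that algorithm.

---

**Algorithm 2: Rate control for tight flows**

1. Initially, make each resource **active** independently with probability $\delta=1/(4HD)$. Choose one of three colors uniformly.
2. If an arriving flow $f_j$ is held after line 3 or 4 of Algorithm 1, give it the first color not used by the other flows in its cell.
3. Consider the other held flows in its band that share a resource with $f_j$. Let $A_j$ be the set of their owners, excluding the owner of $f_j$.
4. **Admit** $f_j$ if it has the chosen color, its owner is active, and no resource in $A_j$ is active.
5. Send each held admitted flow $f_j$, except while it shares a resource with a held admitted flow $f_i$ satisfying $w_i\le b_j$.

---

**Proposition 7.** *Algorithm 2 is feasible. For every independent set $I$ of tight flows, it satisfies $\Omega\big(|I|/(H^{3/2}\sqrt M)\big)$ flows in expectation.*

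*Proof:* *Feasibility.* Take two admitted flows that are held simultaneously and share a resource. Consider the arrival of the later one. If they are then in different bands, their spans are disjoint. If they are in the same band, the admission rule forces them to have the same owner. They also have the same color, so they lie in different cells, and their spans are again disjoint. Line 5 never sends both, and Proposition 2(b) applies.

*Admission.* By Proposition 6, $|A_j|\le2HD$. Each finished flow is therefore admitted with probability at least

$$\tfrac13\,\delta\,(1-2HD\delta)=\frac1{24HD}. \tag{3}$$

*Interruptions.* Let $B_j$ be the part of $W_j$ covered by lifespans of tight flows $f_i$ with $w_i\le b_j$. Call $f_j$ **starved** if $|B_j|>\ell_j$. A finished flow is held throughout its lifespan. If it is admitted and not starved, it is satisfied. We show that at most $Y/2$ finished flows are starved.

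Let $P$ be a smallest set of times that meets every tight lifespan. For a finite family of intervals, the size of such a set equals the largest number of pairwise disjoint intervals. Flows with disjoint lifespans are independent, so Proposition 5 gives $|P|\le24Y$.

For $\tau\in P$, let $h(\tau)$ be the supremum of the lengths of the dyadic intervals $[u2^k,(u+1)2^k)$, $u,k\in\mathbb Z$, in which $\tau$ is the first point of $P$. We count the points $(\tau,h(\tau))$ in the rectangle of a starved flow $f_j$.

Since $B_j$ is nonempty, $b_j>0$. Let $\lambda$ be the power of two in $(b_j,2b_j]$. Let $n$ be the number of dyadic intervals of length $\lambda$ that lie inside $W_j$ and meet $P$. Every time in $B_j$ is within distance $b_j$ of $P$. Unless it is within $2\lambda$ of an end of $W_j$, it lies in one of these $n$ intervals or in an adjacent one. Hence

$$Kb_j=\ell_j<|B_j|\le(3n+4)\lambda\le(6n+8)b_j .$$

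The first point of $P$ in each of the $n$ intervals has $h(\tau)>b_j$. Let $\Lambda$ be the least power of two with $\Lambda\ge w_j$. A point with $h(\tau)\ge w_j$ is first in its dyadic interval of length $\Lambda$, and $W_j$ meets at most two such intervals. The rectangle of $f_j$ thus contains at least

$$n-2>(K-20)/6\ge K/7$$

of the points $(\tau,h(\tau))$.

Conversely, the finished flows whose rectangles contain $(\tau,h(\tau))$ are all held at time $\tau$, in cells containing $h(\tau)$. There are at most $3M$ of them. The number of starved finished flows is therefore at most

$$\frac{3M\cdot24Y}{K/7}\le\frac Y2 .$$

Being finished or starved does not depend on the random choices of Algorithm 2. By (3) and Proposition 5, the expected number of satisfied flows is at least $Y/(48HD)\ge|I|/(1152HD)$. ■

### D. The Main Theorem

**Theorem 1.** *On every network with $m$ links and routes of at most $H$ links, there is an $O(H^4\sqrt{\kappa m})$-competitive randomized online algorithm for maximizing the number of satisfied deadlines. For each fixed $H\ge2$, the optimal ratio in the worst case over such networks is:*

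- *$\Theta(\sqrt m)$ if the number of distinct capacities is bounded;*
- *between $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$ if capacities are arbitrary.*

*Proof:* At most $\kappa$ residues have $m_\rho>0$. By the Cauchy–Schwarz inequality, $S:=\sum_\rho\sqrt{m_\rho}\le\sqrt{\kappa m}$.

Choose $\rho$ with probability $\sqrt{m_\rho}/S$, and apply the procedure of subsection III-B. Put $K=1024M$. Toss a fair coin to decide whether to serve the loose flows or the tight flows. Since $H\le M$, we have $L'=O(\sqrt M)$. Propositions 4 and 7 therefore both lose a factor $O(H^{3/2}\sqrt M)=O(H^2\sqrt{m_\rho})$ against an independent set.

Fix an optimal control, and let $\mathrm{OPT}_\rho$ count its satisfied flows with $k_i\equiv\rho\pmod L$. Proposition 2(a) and Proposition 3 each lose a further factor $O(H)$. Thus

$$\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{\rho:\,m_\rho>0}\frac{\sqrt{m_\rho}}{S}\cdot\Omega\!\left(\frac{\mathrm{OPT}_\rho}{H^4\sqrt{m_\rho}}\right)=\Omega\!\left(\frac{\mathrm{OPT}}{H^4\sqrt{\kappa m}}\right).$$

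The lower bounds follow from Proposition 1 with $N=\lfloor m/2\rfloor$. ■

## V. Consequences for Data Center Networks

Theorem 1 concerns the worst network of a given size. Subsection V-A obtains tight bounds for particular topologies, and subsection V-B examines the role of tight deadlines.

### A. Topologies

**Proposition 8.** *Let all capacities be equal. Let routes join distinct hosts, each host being attached by one link in each direction.*

*(a) Suppose that there are $N\ge2$ hosts, routes have $O(1)$ links, and every link lies on $O(N)$ routes. Then the optimal randomized ratio is $\Theta(\sqrt N)$.*

*(b) On a bidirectional tree of bounded depth and maximum degree $\Delta\ge2$, with hosts at the leaves, the optimal randomized ratio is $\Theta(\sqrt\Delta)$.*

*Proof:* With equal capacities there is only one residue, and the size of $M$ matters in Proposition 2 only through (2). If some $N'$ links meet every route, then (2) holds with $N'$ in place of $m_\rho$. Taking $M=HN'$ gives the ratio $O(H^4\sqrt{N'})$.

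For (a), the $N$ outgoing host links meet every route. For the lower bound, divide the hosts as evenly as possible between $S_1$ and $S_2$. A random route uses a given link with probability $O(1/N)$, so $\beta=O(1/N)$.

For (b), root the tree and choose a depth uniformly. Serve only the flows whose highest node has that depth. Flows with different highest nodes are then link-disjoint, so each such node can run its own algorithm. The at most $2\Delta$ links incident with the node meet all of its routes.

For the lower bound, choose one leaf in each branch at a node of degree $\Delta$. Divide these leaves as evenly as possible between $S_1$ and $S_2$. Two routes share a link only if they share a source or a destination, so $\beta=O(1/\Delta)$. ■

Part (a) covers full-bisection fat trees of bounded depth with balanced fixed routes. Part (b) covers the kind of tree simulated in [1].

### B. Deadlines with Slack

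**Proposition 9.** *Suppose that $w_i\ge(1+\varepsilon)p_i$ for all flows, where $\varepsilon\in(0,1]$ is known. Then there is an $O(\kappa H^3\log(2H/\varepsilon))$-competitive randomized online algorithm.*

*Proof:* With $K=2/\varepsilon$, every flow is loose. Choose $\rho$ uniformly among the at most $\kappa$ residues with $m_\rho>0$, and apply Propositions 2, 3 and 4. ■

Several experiments in [1] set $w_i=qp_i$, with $q=1$ or $q=2$. In the worst case these settings are far apart. On an $N$-port switch, the optimal ratio is $\Theta(\sqrt N)$ for $q=1$ and $\Theta(1)$ for $q=2$.

## VI. Conclusion

For each fixed route length $H\ge2$ and a bounded number of link speeds, the optimal randomized competitive ratio of network flow deadline scheduling is $\Theta(\sqrt m)$. One switch already forces this loss, and a more complicated topology does not increase its order.

Three questions remain open. We have not determined the dependence on $H$, so our bounds do not match when routes grow with the network. We do not know whether the factor $\sqrt\kappa$ is necessary. Finally, our lower bound uses a number of flows that is superpolynomial in $m$, and shorter inputs may admit a better ratio.
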